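# Parallel Composition in Differential Privacy over Independent Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel composition lets differentially private (DP) mechanisms that read disjoint *rows* of a table share one privacy budget. It does not apply to disjoint *columns*, since each individual appears in all of them. We prove a counterpart for columns over finite domains. From any $k$ column mechanisms we build one mechanism that is DP on every table, and that approximately reproduces their joint output distribution when the rows are i.i.d. and the columns are independent.

Suppose that all privacy budgets equal $1$ and that mechanism $i$ uses $n_i$ records. Up to logarithmic factors, $\max_i n_i+\sum_i b_i$ rows suffice for pure DP, and $\max_i n_i+\sqrt{\sum_i n_iI_i}$ rows suffice for approximate DP. Here $b_i$ is the budget of mechanism $i$ under the free-lunch granularity, and $I_i$ is the mutual information between its sample and its output. Once the column mechanisms are chosen optimally, both formulas are tight for every collection of statistical tasks, up to logarithmic factors and some slack in the error and in $\delta$. We also extend the upper bounds to dependent columns and derive a characterization of replicability. The constructions are not computationally efficient.

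## I. Introduction

Two kinds of rules govern composition in differential privacy. Mechanisms that read the same individuals accumulate privacy loss, linearly under pure DP and at a square-root rate under approximate DP [3]. Mechanisms that read different individuals cost only the largest of their budgets [2]. Guerra-Balboa, Miranda-Pascual, Parra-Arnau and Strufe [1] studied when disjoint inputs give this best bound under a general granularity notion. Their sufficient conditions include *compatibility*: neighboring databases may differ in only one part of the partition.

The partition of a table into attributes is far from compatible, because changing one row can change every column. Better accounting cannot repair this, as the composition bounds are attained by worst-case mechanisms [4]. However, a curator is free to obtain the same answers from a different mechanism. What is then the cost of $k$ analyses of $k$ attributes of the same people? This is a direct-sum problem, of the kind raised by Bun, Nissim and Stemmer [5].

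We answer it for independent attributes at a constant privacy level. The sample sizes of the analyses combine by a maximum, as in parallel composition. The quantity that accumulates is the information they release. Table I shows the resulting bounds.

| | Composition with subsampling | This paper |
|---|---|---|
| Pure DP | $\sum_i n_i$ | $\max_i n_i+\sum_i b_i$ |
| Approximate DP | $\sqrt{\sum_i n_i^2}$ | $\max_i n_i+\sqrt{\sum_i n_iI_i}$ |
| $k$ tests of $n$ samples each, pure DP | $nk$ | $n+k$ |
| The same tests, approximate DP | $n\sqrt k$ | $n+\sqrt{nk}$ |

*Table I. Sufficient number of rows when all budgets equal 1, omitting logarithmic factors.*

For instance, $n$ arbitrary hypothesis tests, each needing $n$ samples of its own independent attribute, can all be run under pure DP with $\tilde O(n)$ individuals. Distributional assumptions are used only for accuracy. Privacy always holds for all neighboring tables.

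Our contributions are the following.

- We prove a vertical composition theorem for pure DP, which covers adaptive composition (Theorem III.1). It recovers the bound $\max_i\varepsilon_i$, with a logarithmic factor more rows, whenever the outputs are short enough.
- We prove a version for approximate DP in terms of mutual information (Theorem IV.1). For non-adaptive composition, we extend both theorems to arbitrary row distributions, at a price set by their degree of dependence (Theorem IV.4).
- We prove reciprocal theorems. At $\varepsilon=1$, they characterize the joint sample complexity of any tasks on independent attributes through single-column mechanisms, with the slack stated in Corollary V.3. They also relate replicability to privately solving many copies of one task (Corollary V.4).

Section II fixes the notation. Section III treats pure DP, Section IV the extensions, and Section V the reciprocal results. All proofs are in the Appendix.

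*Related Work.* Bun, Nissim and Stemmer [5] learn $k$ concepts from shared examples, and show that composition can be beaten for some classes. Their labels are dependent, so their model differs from ours. Savings from independence are known for specific problems, notably learning product distributions [6], [7]. Our theorems apply to arbitrary mechanisms.

The closest method is that of Ghazi et al. [8]. They solve one task under user-level DP when every user holds several samples from one distribution. They show that typical datasets are stable under a few deletions and then enforce this stability, an approach also used by Kohli and Laskowski [9]. We follow this plan. The additional ingredient is a bound on the *combined* influence of a row on $k$ mechanisms in terms of the information they release.

The one-column bound behind it is a form of Chang's inequality, proved by the entropy method as in [10]. Blanc [11] showed that subsampling a query with few outputs gives on-average stability in the sense of Feldman and Steinke [12], which is weaker than DP. Our pure-DP mechanism uses a Lipschitz extension of log-probabilities, as in [13]. The reciprocal results combine information bounds for DP [14] with the direct-sum method of information complexity [15], [16].

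## II. Preliminaries

### A. Tables and Granularity Notions

All record domains and output sets are finite. A *row* is an element of $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_k$, and a *table* is a sequence $D\in\mathcal X^N$. We write $D^i$ for column $i$ and $D_U$ for the rows indexed by $U\subseteq[N]$. The number of rows in which two tables differ is $d(D,D')$. Total variation distance is $\mathrm{TV}$, information is measured in nats, and $\tilde O$ hides polylogarithmic factors.

A mechanism $\mathcal M$ is *$(\varepsilon,\delta)$-DP* if
$$\Pr\{\mathcal M(D)\in S\}\le e^\varepsilon\Pr\{\mathcal M(D')\in S\}+\delta$$
for all $S$ and all $D,D'$ with $d(D,D')=1$. This is the bounded granularity. We say *$\varepsilon$-DP* when $\delta=0$.

Under the *free-lunch* granularity [17], [1], all inputs are neighbors. Thus $\mathcal M$ is *free-lunch $b$-DP* if $\mathcal M(s\mid D)\le e^b\mathcal M(s\mid D')$ for all $s,D,D'$.

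**Definition II.1 (Information cost).** For a mechanism $\mathcal M$ on $n$ records, let $I_\mu(\mathcal M)=I(X;\mathcal M(X))$ with $X\sim\mu^n$. Let $I(\mathcal M)=\max_\mu I_\mu(\mathcal M)$.

### B. Composing Mechanisms over Columns

For $i\in[k]$, the *column mechanism* $\mathcal M_i$ receives the earlier outputs $\bar s_i=(s_1,\dots,s_{i-1})$ and $n_i\ge1$ records from $\mathcal X_i$. It returns $s_i\in\mathcal S_i$. Privacy hypotheses on $\mathcal M_i$ must hold for every $\bar s_i$, and its information cost is maximized over $\bar s_i$. The composition is *non-adaptive* if no $\mathcal M_i$ uses $\bar s_i$.

**Definition II.2 (Simulation).** Let $\mu=\mu_1\otimes\dots\otimes\mu_k$. Let $\mathcal M(\mu)$ be the law of $(s_1,\dots,s_k)$ when each $\mathcal M_i$ receives a fresh sample from $\mu_i^{n_i}$. A mechanism $\mathcal A$ on $\mathcal X^N$ *$\gamma$-simulates the composition at $\mu$* if the law of $\mathcal A(D)$, for $D\sim\mu^N$, is within total variation $\gamma$ of $\mathcal M(\mu)$.

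**Definition II.3 (Subsampled composition).** For $|U|\ge\max_i n_i$, run each $\mathcal M_i$ on a uniformly random ordered selection of $n_i$ distinct positions of $D^i_U$. The selections are independent across $i$. We denote the joint output law by $Q(\cdot\mid D_U)$.

For fixed $s$, this law factors as
$$Q(s\mid D_U)=\prod_{i=1}^k q_i(U),\tag{1}$$
where $q_i(U)$ is the probability of $s_i$ given $\bar s_i$, and depends only on column $i$. Hence $\mathbb E\,Q(\cdot\mid D_U)=\mathcal M(\mu)$ for every product distribution $\mu$.

## III. The Vertical Composition Theorem

### A. Composition under Pure DP

Our first theorem uses two granularity notions together. The bounded budget limits the influence of any one row on a column mechanism. The free-lunch budget limits the total influence of all rows.

**Theorem III.1 (Vertical composition).** Let each $\mathcal M_i$ be $\varepsilon_i$-DP, with $\varepsilon_i\le1$, and free-lunch $b_i$-DP. Let $\varepsilon,\gamma\in(0,1]$, and put $v_i=\min\{b_i,n_i\varepsilon_i^2\}$ and $\Lambda=\ln(4N/\gamma)$. Suppose that $N\ge4\max_i n_i$ and
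$$\varepsilon N\ \ge\ 128\max\Big\{\Lambda\max_i n_i\varepsilon_i,\ \sqrt{\Lambda\textstyle\sum_i n_iv_i},\ \textstyle\sum_i b_i\Big\}.\tag{2}$$
Then there is an $\varepsilon$-DP mechanism $\mathcal A$ on $\mathcal X^N$ that $\gamma$-simulates the composition at every product distribution.

The mechanism is explicit. Put $\eta=\varepsilon/4$. Call a table $D$ *stable for $s$* if
$$Q(s\mid D)\le e^{\eta(N-|U|)}\,Q(s\mid D_U)\qquad\text{whenever }|U|\ge N/2.$$
On input $D$, the mechanism $\mathcal A$ outputs $s$ with probability proportional to
$$W(s\mid D)=\max_{D'\text{ stable for }s}e^{-2\eta\,d(D,D')}\,Q(s\mid D').\tag{3}$$

Privacy follows directly from (3). The reason for accuracy is that a mechanism with a small free-lunch budget can rely heavily on only a few rows. When the columns are independent, different mechanisms rarely rely on the same rows. Thus the partition into columns behaves almost like a compatible one.

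### B. The Best Bound for Disjoint Columns

**Corollary III.2.** Under the hypotheses on $\mathcal M_i$ in Theorem III.1, let $\varepsilon=\max_i\varepsilon_i>0$ and $n=\max_i n_i$. If $\sum_i b_i\le\varepsilon^2n$, then an $\varepsilon$-DP mechanism on $O(n\ln(2n/\gamma))$ rows $\gamma$-simulates the composition at every product distribution.

**Remark III.3 (Short outputs suffice).** Replace the output of $\mathcal M_i$ by a uniform element of $\mathcal S_i$ with probability $\gamma/k$. This preserves $\varepsilon_i$-DP, moves $\mathcal M(\mu)$ by at most $\gamma$ in total, and gives $b_i\le\ln(k|\mathcal S_i|/\gamma)$. So $\sum_i b_i$ can always be bounded by the total output length plus $k\ln(k/\gamma)$.

## IV. Extending to Approximate DP and Dependent Columns

### A. Extending to Approximate DP

With $\delta>0$, only information about the *sample* is charged, given the distribution it came from. This can be far smaller than the output length.

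**Theorem IV.1 (Approximate vertical composition).** Let each $\mathcal M_i$ be $(1,\delta_i)$-DP, and let $\varepsilon,\delta,\gamma\in(0,1]$. Put $\kappa=\lceil\ln(4/(\gamma\delta))\rceil$ and $\lambda=2\kappa\ln(2eN)$. There is an $(\varepsilon,\delta+\sum_i\delta_i)$-DP mechanism on $\mathcal X^N$ that $\gamma$-simulates the composition at every product distribution $\mu$ for which
$$\varepsilon N\ \ge\ 900\max\Big\{\lambda\max_i n_i,\ \sqrt{\lambda\textstyle\sum_i n_iI_{\mu_i}(\mathcal M_i)}\Big\}.\tag{4}$$

The mechanism does not need to know the information costs. Both theorems also apply to tests that were not designed with privacy in mind.

**Corollary IV.2 (Hypothesis tests).** For each $i\in[k]$, suppose that a non-private test distinguishes two families of distributions on $\mathcal X_i$ from $n$ samples, with error at most $1/3$. Let $\varepsilon,\delta,\gamma\in(0,1]$. If the columns are independent, all $k$ questions can be answered correctly with probability at least $1-\gamma$

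- under $\varepsilon$-DP, from $\tilde O((n+k)/\varepsilon)$ rows;
- under $(\varepsilon,\delta)$-DP, from $\tilde O((n+\sqrt{nk})/\varepsilon)$ rows.

### B. Extending to Dependent Columns

The settings between independent and identical columns are described by one parameter.

**Definition IV.3 (Overlap).** A distribution $\mu$ on $\mathcal X$ has *overlap at most $r$*, where $r\ge1$, if
$$\mathbb E_{x\sim\mu}\prod_i f_i(x_i)\le\prod_i\big(\mathbb E_{x\sim\mu}f_i(x_i)^r\big)^{1/r}\qquad\text{for all }f_i\ge0.$$

Product distributions have overlap $1$. Every distribution has overlap at most $k$, by Hölder's inequality. The overlap is at most $r$ if the columns are functions of independent attributes and each attribute is used by at most $r$ columns [18]. It is also at most $r$ if column $i$ is a function of coordinate $i$ of a Gaussian vector whose correlation matrix has eigenvalues at most $r$ [19].

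**Theorem IV.4 (Dependent columns).** For non-adaptive composition, Theorems III.1 and IV.1 extend to all $\mu$ of overlap at most $r$, after replacing $\Lambda$ by $r\Lambda$ in (2) and $\max_i n_i$ by $\sqrt r\max_i n_i$ in (4). The output law is then within total variation $\gamma$ of a law whose $i$th marginal is that of $\mathcal M_i$ on $\mu_i^{n_i}$, for every $i$.

The next result shows that some restriction on dependence is necessary. It also shows that running the column mechanisms separately cannot match Corollary IV.2.

**Proposition IV.5.** Let test $i$ decide whether $\mu_i$ is $\mathrm{Bernoulli}(0)$ or $\mathrm{Bernoulli}(1/n)$, which takes $2n$ samples without privacy. An $\varepsilon$-DP mechanism needs $N\ge n(k-1)/(6\varepsilon)$ rows in each of these cases:

(a) It answers all tests correctly with probability at least $3/4$ for every row distribution with such marginals.

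(b) It is a non-adaptive composition of column mechanisms with independent coins, and answers all tests correctly with probability at least $4/5$ for every such product distribution.

## V. Reciprocal Results

We now show that no joint mechanism can do much better than these constructions, whatever the tasks are.

**Definition V.1 (Statistical task).** A task $\mathcal T_i$ assigns a set $\mathcal T_i(\mu_i)\subseteq\mathcal S_i$ of correct outputs to each distribution $\mu_i$ on $\mathcal X_i$. If $\mu_i$ lies outside a promised family, all outputs are correct.

A column mechanism *solves $\mathcal T_i$ with error $\beta$* if it is correct with probability at least $1-\beta$ for every $\mu_i$. A mechanism on tables *solves $\mathcal T_1,\dots,\mathcal T_k$ with error $\beta$* if, for every product distribution and every $i$, its $i$th output is correct with probability at least $1-\beta$.

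In particular, the guarantee for one column must hold even if other columns violate their promises.

**Theorem V.2 (Reciprocal to vertical composition).** Let $\mathcal A$ solve $\mathcal T_1,\dots,\mathcal T_k$ with error $\beta$ from $N$ rows.

(a) Suppose that $\mathcal A$ is $1$-DP, and let $\gamma\in(0,1/2]$. Then each $\mathcal T_i$ is solved with error $\beta+2\gamma$ by a $1$-DP, free-lunch $b_i$-DP mechanism on $4N$ records, with $\sum_i b_i\le16N/\gamma^3$.

(b) Suppose that $\mathcal A$ is $(1,\delta)$-DP, with $\delta\le1/2$ and $\delta\ln|\mathcal X|\le1$. Then each $\mathcal T_i$ is solved with error $\beta$ by a $(1,\delta)$-DP mechanism $\mathcal M_i$ on $N$ records, with $\sum_i I(\mathcal M_i)\le4N$.

Let $N_\delta(\beta)$ be the least positive number of rows from which a $(1,\delta)$-DP mechanism solves all the tasks with error $\beta$. Define
$$K_0(\beta)=\inf\max\Big\{\max_i n_i,\ \sum_i b_i\Big\},\qquad K_\delta(\beta)=\inf\max\Big\{\max_i n_i,\ \sqrt{\textstyle\sum_i n_iI(\mathcal M_i)}\Big\}\quad(\delta>0).$$
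The infima range over non-adaptive column mechanisms that solve their own tasks with error $\beta$. They must be $1$-DP and free-lunch $b_i$-DP in the first case, and $(1,\delta)$-DP in the second.

**Corollary V.3 (Direct-sum characterization).** There is an absolute constant $C$ such that, for all tasks and all $\gamma\in(0,1/2]$,
$$K_0(\beta+2\gamma)\le\frac{16}{\gamma^3}N_0(\beta),\qquad N_0(\beta+\gamma)\le C\,K_0(\beta)\ln\frac{K_0(\beta)}{\gamma}.$$
If $0<\delta\le1/2$ and $\delta\ln|\mathcal X|\le1$, then, with $\ell=\ln(4/(\gamma\delta))$,
$$K_\delta(\beta)\le2N_\delta(\beta),\qquad N_{(k+1)\delta}(\beta+\gamma)\le C\,\ell K_\delta(\beta)\ln\big(\ell K_\delta(\beta)\big).$$

We give one consequence. An algorithm is *$\rho$-replicable* [20] if, for every distribution, two runs with the same coins on independent samples disagree with probability at most $\rho$. Converting a private algorithm into a replicable one can square its sample size [21]. This gap closes when replicability is compared with privately solving about as many copies as there are samples.

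**Corollary V.4 (Replicability).** Let $\mathcal T_1=\dots=\mathcal T_k=\mathcal T$.

(a) Under the hypotheses of Theorem V.2(b), $\mathcal T$ has a $6\sqrt{N/k}$-replicable algorithm with $N$ samples and error $\beta$.

(b) Suppose that $\mathcal T$ has a $\rho$-replicable algorithm with $n$ samples and error $\beta$. For $\varepsilon,\delta,\gamma\in(0,1]$, an $(\varepsilon,\delta)$-DP mechanism solves the $k$ copies with error $2\beta+4\rho+\gamma$ from $\tilde O((n+\sqrt{nk})/\varepsilon)$ rows. The hidden factor is polylogarithmic in $n,k,1/\varepsilon,1/\delta,1/\gamma$ and $\ln|\mathcal S_1|$.

## VI. Conclusions

A partition can fail the compatibility condition of [1] and still admit a form of parallel composition. For independent attributes, the cost of composition is determined by the largest sample size and the total information released. At a constant privacy level, this description is nearly tight for every collection of tasks.

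*Future work.* Our mechanisms examine many subtables and need the output probabilities of the column mechanisms, so efficient versions remain open. For small $\varepsilon$, our upper and lower bounds can differ by a further factor of order $1/\varepsilon$. We also do not have a task-by-task characterization for dependent columns.

## Appendix: Proofs and Supporting Results

We use two elementary inequalities. First,
$$(1+x)^\theta\le1+\theta x+3\theta^2x^2\qquad\text{if }|\theta|\ge2\text{ and }|\theta x|\le\tfrac12.\tag{5}$$
Indeed, in the Taylor remainder we have $|\theta(\theta-1)|/2\le3\theta^2/4$, and $(1+\xi)^{\theta-2}\le e^{4/3}<4$ for $|\xi|\le|x|$.

Second, if $W$ is a nonnegative measure of mass $Z>0$ and $P$ is a probability measure, then
$$\mathrm{TV}(W/Z,P)\le\tfrac12\big(|1-Z|+\|W-P\|_1\big)\le\|W-P\|_1.\tag{6}$$

**Lemma A.1 (Influence of a row).** Let $|U|=t\ge2n$ and $p=n/t$. Let $g\ge0$ be a nonzero function on the $n$-subsets of $U$, and let $q(U')$ be its average over the $n$-subsets of $U'$. Let $\nu$ be the law proportional to $g$, and let $H$ be its Kullback–Leibler divergence from the uniform law. Put
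$$a_j=\frac{\nu\{T:j\in T\}}{p}-1,\qquad c_j=\min\{a_j,2\}.$$
Then
$$\frac{q(U\setminus\{j\})}{q(U)}=1-\frac p{1-p}a_j,\qquad\sum_{j\in U}a_j=0,\qquad\frac1t\sum_{j\in U}c_j^2\le\frac{4H}n.$$

*Proof.* The first identity follows from $\nu\{T:j\notin T\}=(1-p)\,q(U\setminus\{j\})/q(U)$. The second holds because $|T|=n$.

For the inequality, let $F(T)=\frac12\sum_{j\in T}c_j$. Since $c_ja_j\ge c_j^2$,
$$\mathbb E_\nu F\ge\frac p2\sum_j(c_j+c_j^2).$$
Apply the variational formula for relative entropy, then Maclaurin's inequality, then $e^z\le1+z+z^2$ for $|z|\le1$. This gives
$$\mathbb E_\nu F\le H+\ln\mathbb E_{\rm unif}\,e^F\le H+n\ln\Big(\frac1t\sum_je^{c_j/2}\Big)\le H+p\sum_j\Big(\frac{c_j}2+\frac{c_j^2}4\Big).$$
Hence $p\sum_jc_j^2\le4H$. ∎

**Remark A.2.** We apply the lemma to column $i$, taking $g(T)$ to be the probability that $\mathcal M_i(\bar s_i,\cdot)$ returns $s_i$ on a random ordering of $D^i_T$. Then $q$ is the factor $q_i$ in (1). Moreover, $1+a_j$ is the ratio of the probability of $s_i$ given $j\in T$ to its unconditional probability.

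An ordered selection that avoids $j$ can be turned into one that contains $j$ by overwriting a random position. This couples the conditional and unconditional selections so that they differ in at most one position. Therefore the two output laws satisfy the DP inequalities of $\mathcal M_i$, in both directions.

### Proofs of Section III: The Vertical Composition Theorem

**Lemma A.3 (Random deletions).** Let $\mathcal M_i$ be as in Theorem III.1, with $N\ge4n_i$. Fix any table and any $s$ with $q_i([N])>0$. Suppose that $|\theta|\ge2$ and $16|\theta|n_i\varepsilon_i\le N$. If $U$ is obtained by deleting $h\le N/2$ uniformly random rows, then
$$\mathbb E_U\Big(\frac{q_i(U)}{q_i([N])}\Big)^\theta\le\exp\Big(\frac{192\,h\,\theta^2n_iv_i}{N^2}\Big).$$

*Proof.* Delete the rows one at a time. Before each deletion the current set has size $t\ge N/2$, so $p/(1-p)\le4n_i/N$ in Lemma A.1.

By Remark A.2, $|a_j|\le e^{\varepsilon_i}-1\le2\varepsilon_i$, and thus $c_j=a_j$. Free-lunch privacy gives $H\le b_i$. Therefore the average of $a_j^2$ is at most $\min\{4b_i/n_i,4\varepsilon_i^2\}=4v_i/n_i$.

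It follows that the next deletion multiplies $q_i$ by $1+x$, where, conditionally on the past,
$$\mathbb Ex=0,\qquad|x|\le\frac{8n_i\varepsilon_i}N,\qquad\mathbb Ex^2\le\frac{64n_iv_i}{N^2}.$$
Apply (5) at each of the $h$ steps. ∎

**Proof of Theorem III.1.** By free-lunch privacy, the support of $Q(\cdot\mid D_U)$ does not depend on $D_U$. We consider only outputs $s$ in this support.

*Privacy.* A table with identical rows is stable for every $s$, so the weight (3) is well defined and positive. Changing one row of $D$ changes each weight, and hence their sum, by a factor of at most $e^{2\eta}$. So $\mathcal A$ is $4\eta$-DP, and $4\eta=\varepsilon$.

*A pointwise comparison.* For $|U|\ge N/2$, write $h_U=N-|U|$ and $L_U=Q(s\mid D_U)/Q(s\mid D)$. Consider a table $D'$ that is stable for $s$, and let $U$ be the set of rows on which it agrees with $D$.

- If $|U|\ge N/2$, stability bounds its term in (3) by $e^{-\eta h_U}Q(s\mid D_U)$.
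- If $|U|<N/2$, its term is at most $e^{-\eta N+\sum_ib_i}Q(s\mid D)$, which is at most $Q(s\mid D)$ by (2).

Thus $W(s\mid D)/Q(s\mid D)\le\max\{1,\max_Ue^{-\eta h_U}L_U\}$.

In the other direction, $W(s\mid D)\ge Q(s\mid D)$ unless $D$ is unstable for $s$. In that case $e^{-\eta h_U}L_U^{-1}>1$ for some $U$ with $h_U\ge1$. Consequently, for every $\theta\ge1$,
$$|W(s\mid D)-Q(s\mid D)|\le Q(s\mid D)\sum_{U:\,1\le h_U\le N/2}e^{-\theta\eta h_U}\big(L_U^{\theta}+L_U^{-\theta}\big).\tag{7}$$

*Moments.* Take $\theta=2\Lambda/\eta\ge2$. Condition (2) gives
$$16\theta n_i\varepsilon_i\le N\qquad\text{and}\qquad\frac{192\,\theta^2\sum_in_iv_i}{N^2}\le\Lambda.$$
Let $D\sim\mu^N$ with $\mu$ a product distribution, and fix $U$. By (1) and the independence of the columns,
$$\mathbb E\sum_sQ(s\mid D)L_U^{\pm\theta}=\sum_s\prod_i\mathbb E\Big[q_i([N])\Big(\frac{q_i(U)}{q_i([N])}\Big)^{\pm\theta}\Big].$$

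The entries of column $i$ are exchangeable, and $q_i([N])$ is symmetric in them. In each factor we may therefore replace $U$ by a uniformly random set of the same size. Lemma A.3 and the identity $\sum_s\prod_i\mathbb E\,q_i([N])=1$ then give
$$\mathbb E\sum_sQ(s\mid D)L_U^{\pm\theta}\le e^{\Lambda h_U}.\tag{8}$$

*Accuracy.* At most $N^h$ sets have $h_U=h$. By (6), (7) and (8),
$$\mathbb E\,\mathrm{TV}\big(\mathcal A(D),Q(\cdot\mid D)\big)\le2\sum_{h\ge1}N^he^{-\Lambda h}=2\sum_{h\ge1}(\gamma/4)^h\le\gamma.$$
Since $\mathbb E\,Q(\cdot\mid D)=\mathcal M(\mu)$, the theorem follows. ∎

**Proof of Corollary III.2.** Each entry of the maximum in (2) is at most $\Lambda n\varepsilon$. Hence $N\ge128\,n\ln(4N/\gamma)$ suffices. ∎

### Proofs of Section IV: Extending to Approximate DP and Dependent Columns

**Proof of Theorem IV.1.**

*Construction.* Put $\tau=\varepsilon/16$ and $\delta'=\delta+4\sum_i\delta_i$. Let $P_0$ be a fixed output law, and set $Q(\cdot\mid D_U)=P_0$ when $|U|<\max_in_i$.

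Call $U$ *fragile* if $|U|\le\max_in_i$, or if some $j\in U$ and some event $S$ satisfy
$$Q(S\mid D_U)>e\,Q(S\mid D_{U\setminus\{j\}})+\delta'.\tag{9}$$
Let $\operatorname{depth}(U)$ be the least number of deletions that make $U$ fragile, capped at $\kappa$. Put $w(U)=e^{\operatorname{depth}(U)-\kappa}$. This weight depends only on $D_U$, and
$$w(U\cup\{j\})\le e\,w(U).\tag{10}$$

Let $U$ contain each index independently with probability $\tau$. The mechanism $\mathcal A$ samples from $W_D/Z_D$, where
$$W_D=\mathbb E_U\big[w(U)\,Q(\cdot\mid D_U)\big]+\frac\gamma4P_0$$
and $Z_D$ is the mass of $W_D$.

*Privacy.* Let $D$ and $D'$ differ in row $j$. Define $W^-$ and $Z^-$ in the same way, conditioning on $j\notin U$. They are the same for both tables, and $e^{-\kappa}\le\delta\gamma/4\le\delta Z^-$.

Let $j\notin U$. If $U\cup\{j\}$ is fragile, its weight is $e^{-\kappa}$. Otherwise (9) fails for it. In both cases, using (10),
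$$w(U\cup\{j\})\,Q(S\mid D_{U\cup\{j\}})\le e^2w(U)\,Q(S\mid D_U)+e\delta'w(U)+e^{-\kappa}.$$
Averaging over $U$ gives
$$(1-\tau)W^-(S)\le W_D(S)\le(1+7\tau)W^-(S)+\tau(e\delta'+\delta)Z^-.$$
By (10), we also have $(1-\tau)Z^-\le Z_D\le(1+2\tau)Z^-$. The same bounds hold for $D'$. Hence
$$\Pr\{\mathcal A(D)\in S\}\le\frac{(1+7\tau)(1+2\tau)}{(1-\tau)^2}\Pr\{\mathcal A(D')\in S\}+\frac{\tau(e\delta'+\delta)}{1-\tau}.$$
Since $\tau\le1/16$, the factor is at most $e^{16\tau}=e^\varepsilon$, and the additive term is at most $\delta+\sum_i\delta_i$.

*Large sets are rarely fragile.* Let $D\sim\mu^N$, and write $I_i=I_{\mu_i}(\mathcal M_i)$ and $m=\tau N/4$. By (4),
$$m\ge14\lambda\max_in_i,\qquad m^2\ge196\,\lambda\sum_in_iI_i.$$

Fix $U$ of size $t\ge m$, and fix $j\in U$. Draw $s\sim Q(\cdot\mid D_U)$. Let $a_{ij}$ and $c_{ij}$ be the quantities of Lemma A.1 for column $i$, and put
$$p_i=\frac{n_i}t,\qquad y_i=-\frac{p_i}{1-p_i}c_{ij}.$$
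Then $|y_i|\le4n_i/t\le1/(2\lambda)$.

Condition on $D$ and $\bar s_i$. By Remark A.2, $1+a_{ij}$ is a likelihood ratio, so $\mathbb E_{s_i}a_{ij}=0$ and $\mathbb E_{s_i}y_i\ge0$. The same remark gives
$$3\Pr\{a_{ij}>2\}\le e\Pr\{a_{ij}>2\}+\delta_i,$$
so $\Pr\{a_{ij}>2\}\le4\delta_i$. By (5),
$$\mathbb E_{s_i}(1+y_i)^{-\lambda}\le1+z_i,\qquad\text{where }z_i=3\lambda^2\,\mathbb E_{s_i}y_i^2.\tag{11}$$

Now keep $\bar s_i$ fixed and average over column $i$. Let $T$ be the selected set of rows. The mean of the divergence $H$ in Lemma A.1 is
$$I(T;s_i\mid D^i)\le I(T,D^i;s_i)\le I_i.$$
The last step is data processing, because the ordered sample given to $\mathcal M_i$ has law $\mu_i^{n_i}$. By exchangeability and Lemma A.1, $\mathbb E\,c_{ij}^2\le4I_i/n_i$. Thus
$$\mathbb E\,z_i\le\frac{48\lambda^2n_iI_i}{t^2}.\tag{12}$$

Let $\Psi(D)=\mathbb E_s\prod_i(1+y_i)^{-\lambda}$. Column $i$ is independent of the earlier columns and outputs. Applying (11) and (12) in the order $i=k,\dots,1$ therefore gives
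$$\mathbb E\,\Psi\le e^{\lambda/2}.\tag{13}$$

If no $a_{ij}$ exceeds $2$, then $Q(s\mid D_U)/Q(s\mid D_{U\setminus\{j\}})=\prod_i(1+y_i)^{-1}$. For each fixed $D$, this likelihood ratio therefore exceeds $e$ with probability at most $4\sum_i\delta_i+e^{-\lambda}\Psi(D)$. So (9) can hold for this pair $(U,j)$ only if $\Psi(D)>\delta e^\lambda$. By Markov's inequality, that has probability at most $e^{-\lambda/2}/\delta$.

*Accuracy.* Let $U$ be random again. By Chernoff's bound, $\Pr\{|U|<2m\}\le e^{-m/2}\le\gamma/4$.

If $|U|\ge2m$, every set reached by fewer than $\kappa$ deletions has size at least $m$. There are at most $(2N)^\kappa$ choices of such a set together with an index $j$. Hence
$$\Pr\{|U|\ge2m,\ \operatorname{depth}(U)<\kappa\}\le\frac{(2N)^\kappa e^{-\lambda/2}}\delta=\frac{e^{-\kappa}}\delta\le\frac\gamma4.$$

Let $Q'_D$ be the average over $U$ of the law that equals $Q(\cdot\mid D_U)$ if $|U|\ge2m$, and $Q(\cdot\mid D)$ otherwise. Then $\mathbb E\,Q'_D=\mathcal M(\mu)$ and
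$$\mathbb E\,\|W_D-Q'_D\|_1\le\frac\gamma4+\frac\gamma4+2\cdot\frac\gamma4=\gamma.$$
Inequality (6) completes the proof. ∎

**Proof of Corollary IV.2.** We use sample-and-aggregate [22]. Run test $i$ on $m=\lceil72\ln(4k/\gamma)\rceil$ disjoint blocks of $n$ records, and let $c$ count the answers equal to $1$. Output $1$ with probability $\sigma(c-m/2)$, where $\sigma(u)=1/(1+e^{-u})$.

Since $\ln\sigma$ is $1$-Lipschitz, this mechanism is $1$-DP and free-lunch $m$-DP. Its information cost is at most $\ln2$. By Hoeffding's inequality, its error is at most $e^{-m/72}+e^{-m/12}\le\gamma/(2k)$. Apply Theorems III.1 and IV.1 with $n_i=mn$ and simulation error $\gamma/2$, noting that $\sqrt{nk}\le n+k$. ∎

**Proof of Theorem IV.4.** The inequality in Definition IV.3 extends to nonnegative functions of whole columns. To see this, integrate out one row. The resulting functions $(\mathbb Ef_i^r)^{1/r}$ again depend on one column each, so the step can be repeated.

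In the two proofs above, independence of the columns was used only to identify the mean of $Q$, and to prove (8) and (13). The mean of $Q$ still has the stated marginals. It remains to recover the two bounds.

For non-adaptive composition, the sum in (8) equals $\prod_iZ_i$, where
$$Z_i=\sum_{s_i}q_i([N])\Big(\frac{q_i(U)}{q_i([N])}\Big)^{\pm\theta}.$$
Jensen's inequality, exchangeability, and Lemma A.3 with exponent $\pm r\theta$ give
$$\mathbb E\,Z_i^r\le\exp\Big(\frac{192\,h_Ur^2\theta^2n_iv_i}{N^2}\Big).$$
The modified condition (2) permits this exponent, and it yields $\prod_i(\mathbb E\,Z_i^r)^{1/r}\le e^{\Lambda h_U}$. This is (8).

For (13), we have $\Psi\le\prod_i(1+z_i)$, where $z_i$ depends only on column $i$. The modified condition (4) gives $z_i\le48\lambda^2n_i^2/t^2\le1/r$, so $(1+z_i)^r\le1+2rz_i$. By (12),
$$\mathbb E\,\Psi\le\exp\Big(2\sum_i\mathbb E\,z_i\Big)\le e^{96\lambda/196}\le e^{\lambda/2}.\qquad∎$$

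**Proof of Proposition IV.5.** (a) For $z\in\{0,1\}^k$, let a row equal $z$ with probability $1/n$, and zero otherwise. By Markov's inequality and correctness, with probability at least $1/2$ the table has at most $4N/n$ nonzero rows and the output is $z$.

By group privacy, the all-zero table produces each $z$ with probability at least $\frac12e^{-4\varepsilon N/n}$. Summing over $z$ gives $4\varepsilon N/n\ge(k-1)\ln2$.

(b) Fix the marginals, and let $\beta_i$ be the error on column $i$. Under the product distribution, $\prod_i(1-\beta_i)\ge4/5$, so $\sum_i\beta_i\le\ln(5/4)<1/4$. Each $\beta_i$ depends only on its own marginal. By the union bound, the hypothesis of (a) holds. ∎

### Proofs of Section V: Reciprocal Results

**Proof of Theorem V.2.** Let $\mathcal F_i$ be the set of $(1,\delta)$-DP mechanisms on $N$ records that solve $\mathcal T_i$ with error $\beta$, where $\delta=0$ in part (a). This set is convex and compact.

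Given priors $\pi_i$ on distributions over $\mathcal X_i$, draw $\mu_i\sim\pi_i$ independently. Then draw $D\sim\mu^N$ for $\mu=\bigotimes_i\mu_i$, and let $Y=\mathcal A(D)$. The conditional law of $Y_i$ given $D^i$ is a mechanism that generates the other columns internally and runs $\mathcal A$. It belongs to $\mathcal F_i$.

(a) For $\mathcal M\in\mathcal F_i$ and a law $\nu$ of full support on $\mathcal S_i$, put
$$F(\mathcal M,\nu,\mu_i)=\mathbb E_{X\sim\mu_i^N}\,\mathrm{KL}\big(\mathcal M(X)\,\|\,\nu\big).$$
This function is continuous, and it is convex in $(\mathcal M,\nu)$. By the minimax theorem, some prior $\pi_i$ satisfies
$$\inf_{\mathcal M,\nu}\max_{\mu_i}F=\inf_{\mathcal M,\nu}\mathbb E_{\pi_i}F.$$
With these priors, the right side is at most $I(D^i;Y_i)$. Independence of the columns and group privacy give
$$\sum_iI(D^i;Y_i)\le I(D;Y)\le N.$$
We can thus choose $\mathcal M_i$ and $\nu_i$ so that the numbers $c_i=\max_{\mu_i}F(\mathcal M_i,\nu_i,\mu_i)$ sum to at most $2N$.

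If $c_i\le\gamma^2$, output a sample of $\nu_i$. This mechanism has $b_i=0$, and its error is at most $\beta+\gamma$ by Pinsker's inequality.

Otherwise let $h=(c_i+1)/\gamma\le2c_i/\gamma^3$, and sample with probability proportional to
$$W(s\mid x)=\min\{\mathcal M_i(s\mid x),e^h\nu_i(s)\}+\gamma\nu_i(s).$$
The negative part of $\ln(\mathcal M_i(s\mid x)/\nu_i(s))$ has mean at most $1$ under $\mathcal M_i(x)$. By Markov's inequality, the minimum therefore removes expected mass at most $(c_i+1)/h=\gamma$. By (6), the error is at most $\beta+2\gamma$.

Neighboring inputs change $W$ by a factor of at most $e$, so the normalized mechanism is $2$-DP. Its free-lunch budget is at most
$$2\ln(1+e^h/\gamma)\le4h\le8c_i/\gamma^3.$$
Finally, run it on $N$ records chosen without replacement from $4N$. This preserves its error and its free-lunch bound. By amplification [23], its bounded budget becomes $\ln(1+(e^2-1)/4)<1$.

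(b) The function $I_{\mu_i}(\mathcal M)$ is continuous, and it is convex in $\mathcal M$. By the minimax theorem, we can choose the priors so that
$$\min_{\mathcal M\in\mathcal F_i}I(\mathcal M)\le I(D^i;Y_i\mid\mu_i)\le I(D^i;Y\mid\mu).$$
The second inequality holds because $D^i$ is independent of the other $\mu_l$ given $\mu_i$.

Given $\mu$, the columns are independent, and so are the rows. Hence
$$\sum_iI(D^i;Y\mid\mu)\le I(D;Y\mid\mu)\le\sum_{j=1}^NI\big(D_{\{j\}};Y\mid D_{[N]\setminus\{j\}},\mu\big).$$
It remains to bound each term of the last sum by $4$.

Fix $\mu$ and the other rows. Let $X$ be row $j$, let $P_x$ be the output law when $X=x$, and fix a reference row $x_0$. Split $P_x$ into $\min\{P_x,eP_{x_0}\}$ and a remainder, whose mass is at most $\delta$. Let $E$ indicate that the output came from the remainder.

Given $E=0$ and $X=x$, the output law is at most $2eP_{x_0}$ pointwise. Therefore
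$$I(X;Y)\le I(X;E)+I(X;Y\mid E)\le\ln2+\ln(2e)+\delta\ln|\mathcal X|\le4.\qquad∎$$

**Proof of Corollary V.3.** The bounds on $K_0$ and $K_\delta$ follow from Theorem V.2. The bounds on the number of rows follow from Theorems III.1 and IV.1 with $\varepsilon=1$. In the pure case we also use
$$\sqrt{\textstyle\sum_in_iv_i}\le\max\Big\{\max_in_i,\ \sum_ib_i\Big\}.\qquad∎$$

**Proof of Corollary V.4.** (a) Theorem V.2(b) gives a mechanism $\mathcal M$ that solves $\mathcal T$ with $I(\mathcal M)\le4N/k$. For independent samples $X$ and $X'$, Pinsker's inequality and the triangle inequality give
$$\mathbb E\,\mathrm{TV}\big(\mathcal M(X),\mathcal M(X')\big)\le2\sqrt{2N/k}.$$
Correlated sampling [24] draws from all laws on a finite set with shared coins, so that two draws disagree with probability at most twice their total variation distance. Implementing $\mathcal M$ in this way, as in [21], gives replicability $4\sqrt{2N/k}\le6\sqrt{N/k}$.

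(b) Draw the coins $\omega$ once, and run the replicable algorithm with these coins on $m$ disjoint blocks. If some answer occurs $c>m/2$ times, release it with probability $\sigma(c-2m/3)$. In all other cases, release a fixed default output.

*Privacy.* If two neighboring inputs have the same majority answer, their output laws are within a factor $e$. Otherwise both release the default with probability at least $1-e^{1-m/6}$. So the mechanism is $(1,e^{1-m/6})$-DP.

*Information.* Fix $\omega$ and the data distribution. At most two answers have probability above $1/3$ on one block. An answer of probability $q\le1/3$ obtains a majority with probability at most
$$(4q(1-q))^{m/2}\le4q(8/9)^{m/2-1}.$$
Since $\omega$ is independent of the sample, the information cost is at most the entropy of the output given $\omega$. This entropy is at most $\ln6+4(8/9)^{m/2-1}\ln|\mathcal S_1|$.

*Accuracy.* Except for a set of coins of probability at most $4\rho$, some answer has probability at least $3/4$ on one block. The coins for which such an answer exists and is incorrect have probability at most $4\beta/3$. For all remaining coins, the mechanism releases that correct answer except with probability $O(e^{-c'm})$, for an absolute constant $c'>0$.

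Choose $m=O\big(\ln(2k/(\gamma\delta))+\ln\ln(3|\mathcal S_1|)\big)$ large enough. The column mechanism is then $(1,\delta/(2k))$-DP, has information cost at most $3$, and has error at most $2\beta+4\rho+\gamma/2$. Apply Theorem IV.1 with $n_i=mn$ and parameters $\delta/2$ and $\gamma/2$. ∎
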